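# The Chung–Lu bootstrap finds communities in networks that have none

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to decide whether a network has community structure beyond its degree heterogeneity is to maximize a community score and compare the result with networks simulated from a fitted Chung–Lu model. We prove that this bootstrap test is invalid. Suppose that the network is sparse and has a convex degree distribution, such as a power law. Then a bootstrap network is, in distribution and up to a vanishing fraction of its edges, a null network in which some nodes have been merged. Merging can only lower the maximum of a degree-corrected score. For modularity, at every resolution, the loss is strict and the type-I error tends to one. The same holds for the degree-corrected block model likelihood ratio under a lower bound on the mean degree. For modularity, the failure persists with convex weight densities when the average degree grows as $o(n^{1/3})$, and with suitably chosen weights when it grows as $o(n^{1/2})$.

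## 1 Introduction

Any network can be partitioned, and a good optimizer will report a respectable community score even when the edges were placed at random (Guimerà et al., 2004). A score therefore means little until it is compared with a null model. Since real degree sequences are far from homogeneous, a natural null is the Chung–Lu (CL) model (Chung and Lu, 2002), which has one weight per node and no communities. A natural comparison is the parametric bootstrap: estimate the weights, simulate networks from the fitted model, and maximize the score on each of them.

To see what might go wrong, consider a node with expected degree $\theta$. Its observed degree has variance about $\theta$. Its degree in a bootstrap network has variance about $2\theta$, because the sampling noise has been added twice. In particular, an observed leaf loses all of its edges with probability about $1/e$. The bootstrap thus places the same number of edges on fewer nodes. This affects every part of the network, but its effect on a maximum over exponentially many partitions is not obvious.

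Yanchenko and Sengupta (2024) proposed a CL bootstrap test for community structure. They showed that the bootstrap networks converge in a Wasserstein sense, following Levin and Levina (2019), and left the theory of the maximized statistic as an open problem. Arthur (2026) develops a related test. The closest theoretical work is that of Shao and Le (2024), who prove that the CL bootstrap is biased for subgraph counts, whose expectations can be computed explicitly. Yan et al. (2014) show that classical likelihood asymptotics break down in sparse degree-corrected models. Squartini et al. (2015) show that fixing the degrees exactly and fixing them in expectation give ensembles that differ in relative entropy. The modularity of random graphs has also been studied extensively (Lichev and Mitsche, 2022; McDiarmid and Skerman, 2025). To our knowledge, none of this work determines the level of a CL bootstrap test based on a maximized score. Peixoto (2023) objects that rejecting a null model need not indicate communities. Our concern is different, since in our results the null model is true.

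We make three contributions. First, we show that for a convex degree distribution the extra noise of the bootstrap can be undone exactly by splitting nodes. This orders the observed and bootstrap values of all degree-corrected scores at once, without computing either. Second, we show that the ordering is strict for modularity and for the likelihood ratio, so that the type-I error tends to one. Third, we show that the failure persists when the average degree grows polynomially. Section 2 defines the statistics and the test, Section 3 states the results, and Section 4 discusses remedies and limitations. All proofs follow the references.

## 2 Degree-corrected statistics and bootstrap testing framework

### 2.1 Notation

Networks are undirected, with $n$ nodes, $m$ edges and adjacency matrix $A$. Multiple edges are allowed, and a loop contributes 2 to the diagonal. For weights $\boldsymbol\theta\in[0,\infty)^n$, let $\ell=\sum_i\theta_i$ and $\lambda_{ij}=\theta_i\theta_j/\ell$. The model $\mathrm{CL}(\boldsymbol\theta)$ has independent edges and comes in two versions.

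- In the *Bernoulli* version, nodes $i<j$ are joined with probability $\min(1,\lambda_{ij})$.
- In the *Poisson* version, they are joined by $\mathsf{Poisson}(\lambda_{ij})$ edges, and node $i$ has $\mathsf{Poisson}(\lambda_{ii}/2)$ loops.

The configuration model $\mathrm{CM}(\mathbf D)$ gives $D_i$ half-edges, or *stubs*, to node $i$ and pairs the stubs uniformly at random. One stub is left over if the total is odd.

We write w.h.p. for "with probability tending to one". The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

### 2.2 Degree-corrected scores and test statistic

For a labeling $\mathbf z\in\{1,\dots,K\}^n$, with empty groups allowed, define

$$
e_{rs}(\mathbf z,A)=\frac1{2m}\sum_{i,j}A_{ij}\mathbb 1(z_i=r,\ z_j=s),\qquad e_r=\sum_s e_{rs}.
$$

This matrix lies in the set $\mathcal E_K$ of symmetric nonnegative $K\times K$ matrices with total sum one. A *degree-corrected score* is a continuous function $\Phi$ on $\mathcal E_K$, for a fixed $K\ge2$. The test statistic is

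$$
\tilde T(A)=\max_{\mathbf z}\Phi\{e(\mathbf z,A)\}.
$$

The two main examples are

$$
Q_\gamma(e)=\sum_r(e_{rr}-\gamma e_r^2)\qquad\text{and}\qquad I(e)=\sum_{r,s}e_{rs}\log\frac{e_{rs}}{e_re_s}.
$$

The first is modularity with resolution $\gamma>0$. The second, multiplied by $m$, is the log-likelihood ratio of the degree-corrected block model against the Poisson CL model (Karrer and Newman, 2011).

We also count among the degree-corrected statistics the maximum $q_\gamma(A)$ of $Q_\gamma$ over partitions with *any* number of groups. The usual maximum modularity is $q=q_1$.

### 2.3 Bootstrap test

**Algorithm 1.** The inputs are $A$ and the number of replicates $B$.

1. Let $\hat\theta_i$ be the degree of node $i$, which is the Poisson maximum likelihood estimate.
2. For $b=1,\dots,B$, optionally resample the entries of $\hat{\boldsymbol\theta}$ with replacement, and generate a CL network $A_b^*$ from the resulting weights.
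3. Return the $p$-value $B^{-1}\sum_b\mathbb 1\{\tilde T(A_b^*)\ge\tilde T(A)\}$.

The optional resampling is the step used by Yanchenko and Sengupta (2024). Unless stated otherwise, our results hold with or without it, and for both versions of the CL model.

Let $A^*$ denote one bootstrap network. We say that the bootstrap **fails with gap** $\delta_n>0$ if, under the null model,

$$
\mathsf P\{\tilde T(A)\ge\tilde T(A^*)+\delta_n\}\to1.
$$

In that case the expected $p$-value tends to zero for any choice of $B$. Hence **the type-I error tends to one at every fixed level** $\alpha\in(0,1)$.

## 3 Bootstrap theory

### 3.1 Sparse networks

We use two assumptions.

*A1. One of the following holds.*

- *$A\sim\mathrm{CL}(\boldsymbol\theta)$, and the empirical distribution of the weights converges, together with its mean, to that of a variable $W$. Then $p$ denotes the law of $\mathsf{Poisson}(W)$.*
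- *$A\sim\mathrm{CM}(\mathbf D)$, and the empirical degree distribution converges, together with its mean, to $p$.*

*In both cases, $\mu=\sum_kkp_k<\infty$ and $p_0+p_1<1$.*

*A2. The degree distribution is convex: $p_{k-1}-2p_k+p_{k+1}\ge0$ for all $k\ge2$.*

A1 says that the null hypothesis is true and the network is sparse. It allows infinite degree variance. A2 holds for power laws, for power laws with an exponential cutoff, and for geometric distributions. It also holds whenever $W$ has a convex density $w$ on $(0,\infty)$, since then $p_k=\mathsf Ew(\Gamma_{k+1})$, where $\Gamma_k$ is a sum of $k$ standard exponentials.

The bootstrap networks have limiting degree distribution

$$
p_j^*=\sum_kp_k\,e^{-k}k^j/j!.
$$

Our key observation is that $p^*$ can be turned back into $p$ by splitting nodes.

**Lemma 3.1.** *Let $p$ have a positive finite mean and satisfy A2. There are numbers $\pi_M\in(0,1]$, $M\ge2$, with the following property.*

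*Start from a node whose number of stubs has law $p^*$. A piece with one stub is final, and a piece with $M\ge2$ stubs is declared final with probability $1-\pi_M$. Otherwise, choose $j$ uniformly from $\{1,\dots,M-1\}$, divide the piece into a uniform $j$-subset and its complement, and apply the rule independently to both.*

*Then, for every $k\ge1$, the expected number of final pieces with $k$ stubs is $p_k$.*

Splitting cannot decrease a degree-corrected statistic, because the pieces may keep the label of their parent. This leads to our main result. Let $\bar d=\mu/(1-p_0)$ be the mean degree of the non-isolated nodes.

**Theorem 3.2.** *Under A1 and A2, every degree-corrected statistic satisfies*

$$
\tilde T(A^*)\le\tilde T(A)+o_p(1).
$$

*Moreover, the bootstrap fails with a constant gap for each of the following statistics:*

1. *maximum modularity $q_\gamma$, for every $\gamma>0$;*
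2. *maximum modularity over $K$ groups, for every $\gamma>0$ and $K\ge2$, if $\bar d>2$;*
3. *the $K$-block likelihood ratio, if $\bar d>2\log K/\log\{K/(K-1)\}$.*

For $K=2$, the last condition is just $\bar d>2$. Multiplying the likelihood score by the number of edges does not change the conclusion, since the ratio of the two edge counts tends to one.

The first assertion needs some condition on $p$. Random 3-regular networks are expanders (Bollobás, 1988), so for small $\gamma$ they have $q_\gamma=1-\gamma$ w.h.p. Their bootstrap networks contain a linear number of isolated edges and score strictly higher. At high resolution, however, A2 can be dropped.

**Theorem 3.3.** *Under A1 alone, there is a $\gamma_0=\gamma_0(p)$ such that the bootstrap fails with a constant gap for $q_\gamma$, for every $\gamma\ge\gamma_0$.*

The edge density difference (E2D2) statistic of Yanchenko and Sengupta (2024) is $\max_{\mathbf z}(\hat p_{\rm in}-\hat p_{\rm out})/(K\hat p)$. Here $\hat p_{\rm in}$, $\hat p_{\rm out}$ and $\hat p$ are the within-group, between-group and overall edge densities. It is not degree-corrected, but it is not immune either.

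**Proposition 3.4.** *Fix $K\ge2$. Let $A$ be an Erdős–Rényi network with mean degree $4/3$ if $K=2$, and with mean degree $1$ if $K\ge3$. Then Algorithm 1, applied to the E2D2 statistic, fails with a constant gap.*

### 3.2 Growing average degree

One might expect these problems to disappear once the degrees are large enough to estimate typical weights consistently. They do not.

*A3. $A\sim\mathrm{CL}(\boldsymbol\theta)$ with $\theta_i=dW_i$ and $d=d_n\to\infty$. The $W_i$ are independent with a fixed, convex, twice continuously differentiable density $w$ on $(0,\infty)$. Moreover, $\mathsf EW_i=1$ and $\mathsf EW_i^{2+\varepsilon}<\infty$ for some $\varepsilon>0$.*

**Theorem 3.5.** *Under A3 with $d=o(n^{1/3})$, the bootstrap fails for maximum modularity $q$ with gap $c\,d^{-3/2}$.*

The size of a test is its largest type-I error over the null hypothesis. Our last result shows that the size tends to one for more scores, and over a wider range of densities.

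**Theorem 3.6.** *In each of the following cases there are deterministic weight vectors, with average $(1+o(1))d$, for which the bootstrap fails.*

1. *The value $d>0$ is fixed, and some maximizer of $\Phi$ among the product matrices $vv^\top\in\mathcal E_K$ is not a local maximum of $\Phi$ on $\mathcal E_K$. The gap is constant.*
2. *We have $d\to\infty$ and $d=o(n^{1/2})$, the statistic is $q$, and the Poisson model is used without resampling. The gap is $c\,d^{-3/2}$.*

The condition in the first case says only that the score rewards weak structure over no structure. It holds for $Q_\gamma$ and $I$, for all $K$ and $\gamma$.

## 4 Discussion

Refitting the CL model counts the noise in the degrees twice. For convex degree distributions this amounts to merging nodes, which takes partitions away from the optimizer. The observed network then appears more modular than its own null model. For sparse networks, a small $p$-value from Algorithm 1 is therefore not evidence of community structure.

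A classical remedy is available. Given its degrees, a Poisson CL network is a configuration model, so a Monte Carlo test that preserves the degrees exactly is valid for every statistic (Besag and Clifford, 1989; Fosdick et al., 2018). Yanchenko et al. (2026) give a different finite-sample test. Our results show that preserving degrees only in expectation is not a harmless shortcut.

The results have limits. They concern exact maxima, and the constants in the gaps are not explicit. They use degrees as estimated weights, whereas Yanchenko and Sengupta (2024) use a spectral estimate. We do not treat average degrees of order $\sqrt n$ or larger, which include the dense regime of their theory. Finally, for standard modularity and a general non-convex degree distribution, we have not determined the sign of the bootstrap error.

## Technical Proofs

### Lemma 3.1

For $M\ge2$, define

$$
\psi_M(j)=2j\,\mathbb 1(j<M)-M(M-1)\mathbb 1(j=M),\qquad
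\kappa_M=\frac{\sum_j\psi_M(j)(p_j-p_j^*)}{M^3-M}.
$$

*Step 1: $\kappa_M>0$.* Let $b_L=p_{L-1}-2p_L+p_{L+1}\ge0$. Since $p_i\to0$, we have $p_i=\sum_{L\ge2}b_L(L-i)_+$ for $i\ge1$. Let $S_i\sim\mathsf{Poisson}(i)$ and

$$
\varphi_M(i)=\mathsf E\psi_M(S_i)=2i\,\mathsf P(S_i\le M-2)-i^2\,\mathsf P(S_i=M-2).
$$

Then

$$
(M^3-M)\kappa_M=\sum_{L\ge2}b_LR(M,L),\qquad R(M,L)=\sum_{i\ge1}(L-i)_+\{\psi_M(i)-\varphi_M(i)\}.\tag{1}
$$

It suffices to show that every $R(M,L)$ is positive. If $L\le M$, then $\psi_M(i)=2i$ in every nonzero term, so

$$
R(M,L)\ge\sum_{1\le i<L}(L-i)\,i^2\,\mathsf P(S_i=M-2)>0.\tag{2}
$$

Now let $L>M$. For $i\ge M$ and $j\le M-2$, we have $\mathsf P(S_i=j-1)/\mathsf P(S_i=j)\le(i-2)/i$. Summing a geometric series gives $\mathsf P(S_i\le M-2)\le\frac i2\mathsf P(S_i=M-2)$, that is, $\varphi_M(i)\le0$. Hence

$$
\sum_i(L-i)_+\varphi_M(i)\le\sum_i(L-i)\varphi_M(i).
$$

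For $j\ge1$, write $\sum_{i\ge1}\mathsf P(S_i=j)=1+\epsilon_j$. Then $\sum_ii\,\mathsf P(S_i=j)=(j+1)(1+\epsilon_{j+1})$. Since $\sum_j\psi_M(j)=0$, we obtain

$$
R(M,L)\ge-\sum_{j=1}^M\psi_M(j)\eta_j,\qquad \eta_j=L\epsilon_j-(j+1)\epsilon_{j+1}.
$$

Direct summation gives $\epsilon_1=e/(e-1)^2-1<-0.079$. Poisson summation, applied to $x^je^{-x}\mathbb 1(x>0)/j!$, gives $\epsilon_j=\sum_{k\ne0}(1+2\pi\mathrm ik)^{-j-1}$. Thus, for $j\ge2$,

$$
|\epsilon_j|\le2\zeta(3)(2\pi)^{-j-1}\le0.01\cdot6^{2-j}.
$$

Because $j+1\le L$, it follows that $\eta_1\le-0.069L$, and that $|\eta_j|\le0.012L\cdot6^{2-j}$ for $2\le j\le M$. Also, $\psi_M(1)=2$, $|\psi_M(j)|\le j^2$ for $j\ge2$, and $\sum_{j\ge2}j^26^{2-j}<7$. Therefore $R(M,L)\ge(0.138-0.084)L>0$.

*Step 2: the splitting rule.* Let $u_M=\sum_{j\le M}j(p_j-p_j^*)/\{M(M+1)\}$. Direct substitution gives $\kappa_M=u_{M-1}-u_M$ and $p_M-p_M^*=2u_M-(M-1)\kappa_M$, where the last term is zero for $M=1$. Since $u_M\to0$,

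$$
\tilde h_M:=p_M+(M-1)\kappa_M=p_M^*+2\sum_{L>M}\kappa_L,\qquad M\ge1.
$$

Set $\pi_1=0$ and $\pi_M=(M-1)\kappa_M/\tilde h_M$ for $M\ge2$. Then $\tilde h$ solves

$$
h_M=p_M^*+\sum_{L>M}\frac{2\pi_L}{L-1}h_L.
$$

Let $h_M$ be the expected number of pieces of size $M$ that ever appear. Summing over generations shows that $h$ is the minimal nonnegative solution of this system. The expected number of final pieces of size $M$ is therefore $(1-\pi_M)h_M\le(1-\pi_M)\tilde h_M=p_M$.

Multiply both sides by $M$ and sum. Stubs are conserved and $p^*$ has the same mean as $p$, so the two sums agree. Every inequality is thus an equality. $\square$

### Reduction to a pair of coupled networks

We compare networks up to relabeling and isolated nodes, using three standard facts.

**(P1)** Adding or removing an edge changes every matrix $e(\mathbf z,A)$ by $O(1/m)$ in $\ell_1$. It therefore changes $q_\gamma$, and $\tilde T$ for Lipschitz $\Phi$, by $O(1/m)$. By Azuma's inequality for random pairings (Wormald, 1999), these statistics are within $O_p(m^{-1/2})$ of their means under $\mathrm{CM}(\mathbf D)$. A continuous $\Phi$ is a uniform limit of Lipschitz functions.

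**(P2)** Let $N_k(\mathbf D)=\#\{i:D_i\ge k\}$. Then $\Delta=\sum_{k\ge1}|N_k(\mathbf D)-N_k(\mathbf D')|$ is the $\ell_1$ distance between the sorted lists. The two configuration models can be coupled to differ in $O(\Delta)$ edges. Indeed, moving a stub to another node changes one edge, and inserting two stubs into a uniform pairing changes at most three.

**(P3)** Draw $\mathsf{Poisson}(\ell)$ independent nodes with probabilities $\theta_i/\ell$ and join them in consecutive pairs. Call the result $G(\boldsymbol\theta)$. Its stub counts are independent $\mathsf{Poisson}(\theta_i)$ variables, and given these counts it is a configuration model.

The Poisson CL model is the same construction with $2\,\mathsf{Poisson}(\ell/2)$ draws. The two can thus be coupled to differ in $O(\sqrt\ell)$ edges in expectation. Coupling each pair of nodes separately, the Bernoulli version differs from the Poisson version in at most

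$$
C\sum_{i<j}\min(\lambda_{ij},\lambda_{ij}^2)+\sum_i\lambda_{ii}\tag{3}
$$

edges in expectation.

Write $\bar p_k=\sum_{j\ge k}p_j$. Call a random network *$p$-typical* if it can be coupled with $\mathrm{CM}(\mathbf D)$, for some random $\mathbf D$, so that the number of differing edges and $\sum_{k\ge1}|N_k(\mathbf D)-n\bar p_k|$ are both $o_p(n)$. Under A3, $p$ denotes the law of $\mathsf{Poisson}(dW_1)$, and we require $O_p(d\sqrt n)$ instead.

By (P1) and (P2), there are constants $t_n(p)$ such that every $p$-typical $G$ satisfies

$$
\tilde T(G)=t_n(p)+o_p(1)\ \text{ under A1},\qquad q(G)=t_n(p)+O_p(n^{-1/2})\ \text{ under A3}.\tag{4}
$$

Let $D_1,\dots,D_n$ be independent with law $p$, and let $H=G(\mathbf D)$. Its stub counts $D_i^*$ are independent with law $p^*$. When A2 holds, apply Lemma 3.1 to every node, independently of the other nodes and of the pairing, and call the result $H'$. Given its stub counts, $H'$ is again a configuration model. Moreover, $\tilde T(H')\ge\tilde T(H)$.

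**Lemma A.1.** *Assume A1, or A3 with $d\le\sqrt n$. Then $A$ is $p$-typical, while $A^*$ and $H$ are $p^*$-typical. If A2 holds, as it does under A3, then $H'$ is $p$-typical.*

*Proof.* Assume A1. Convergence of an empirical distribution together with its mean is preserved, in probability, by resampling and by perturbations of size $o_p(n)$ in $\ell_1$. By the law of large numbers, it passes from weights to their independent Poisson counts.

For such weights, (3) is $o_p(n)$. Pairs with both weights at most $\Lambda$ contribute $O_p(\Lambda^4)$. The other pairs contribute at most $C\sum_i\theta_i\mathbb 1(\theta_i>\Lambda)$, and loops contribute at most $\max_i\theta_i$. Now (P3) and Scheffé's lemma give the claims for $A$, $A^*$ and $H$. For $H'$, Lemma 3.1 and the law of large numbers give $N_k/n\to\bar p_k$ and $\sum_kN_k/n\to\mu$, and Scheffé's lemma applies again.

Assume A3. The moments of order $2+\varepsilon$ of $D_i/d$ and $D_i^*/d$ are bounded. Hence $\sum_k(\bar p_k)^{1/2}$ and $\sum_k(\bar p_k^*)^{1/2}$ are $O(d)$. For both the true and the bootstrap weights, the sum of squares is $O_p(nd^2)$, so (3) is $O_p(d^2)$. This proves the claims for $A$ and $H$.

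The degrees of $A$ are within $O_p(\sqrt{nd}+d^2)$ in $\ell_1$ of an independent sample $\mathbf D$ from $p$. Resampling and drawing coupled Poisson counts preserve this distance in conditional expectation. For the counts obtained from $\mathbf D$, the variable $N_k$ has mean $n\bar p_k^*$ and variance at most $2n\bar p_k^*$. This proves the claim for $A^*$.

Finally, let $X_k$ be the number of final pieces of one node with at least $k$ stubs. Then $\mathsf EX_k=\bar p_k\le1$ and $X_k\le D_1^*/k$, so $\mathsf EX_k^2\le\mathsf EX_k^{2+\varepsilon}\le C(d/k)^{2+\varepsilon}$. For $k<d$, Hölder's inequality improves this to $\mathsf EX_k^2\le C(d/k)^{(2+\varepsilon)/(1+\varepsilon)}$. Thus $\sum_k(\mathsf EX_k^2)^{1/2}=O(d)$, which proves the claim for $H'$. $\square$

Because the centerings in (4) are deterministic, the dependence between $A$ and $A^*$ is irrelevant. It suffices to compare $H'$ with $H$.

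### Theorem 3.2

The first assertion follows from Lemma A.1 and (4). For strictness we need two more lemmas.

Let $g_p$ be the generating function of $p$, and put

$$
f_p(x)=1-g_p(x)+\frac{\mu x^2}2,\qquad\rho(p)=\frac2\mu\min_{0\le x\le1}f_p(x).
$$

**Lemma A.2.** *Under A1, the following hold.*

1. *$\rho(p^*)<\rho(p)\le1$.*
2. *For every $\gamma$, $q_\gamma(A)\ge\rho(p)-o_p(1)$.*
3. *For every $\epsilon>0$ and all sufficiently large $\gamma$, $q_\gamma(H)\le\rho(p^*)+\epsilon$ w.h.p.*

*Proof.* (1) We have $f_p(1)=f_{p^*}(1)=\mu/2$. For $x<1$, $g_{p^*}(x)=g_p(e^{x-1})>g_p(x)$, so $f_{p^*}(x)<f_p(x)$. Also, $f_{p^*}'(1)=0$ and $f_{p^*}''(1)=\mu-\sum_kk^2p_k<0$, so $\min f_{p^*}<\mu/2$. The claim follows wherever $f_p$ attains its minimum.

(2) Let $\operatorname{rk}(G)$ be the number of edges in a spanning forest of $G$. In the configuration model, the number of components divided by $n$ converges in probability to $\mathsf E(1/|\mathcal T|)$, where $\mathcal T$ is the limiting branching tree (van der Hofstad, 2024, Chapters 2 and 4).

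Let $\xi$ be the smallest root of $g_p'(x)=\mu x$ in $[0,1]$. A finite tree has one more node than edges, so

$$
\mathsf E(1/|\mathcal T|)=\sum_kp_k\xi^k(1-k/2)=1-f_p(\xi).
$$

Since $f_p'$ is concave with $f_p'(0)\le0=f_p'(1)$, the point $\xi$ minimizes $f_p$. Hence $\operatorname{rk}(G)/m\to\rho(p)$ for $p$-typical $G$, and likewise for $p^*$.

Take a spanning forest and delete its edges at nodes of degree above a large constant. This costs at most $\epsilon n$ edges w.h.p. The remaining forest has bounded degree, so deleting at most $\epsilon n$ further edges cuts it into trees of bounded size. Use these trees as communities. Then $\sum_re_r^2\le\max_re_r=o_p(1)$, which proves the claim.

(3) Delete from $H$ all edges at nodes with weight $D_i>\Lambda$. For large $\Lambda$, this removes at most $\epsilon n$ edges w.h.p. Given the weights and $m$, the edges of $H$ are independent. Each lies within a given set of $s$ remaining nodes with probability at most $(s\Lambda/\ell)^2$. So the probability that some set of $s\le\delta n$ nodes spans at least $k_s=\lceil(1+\epsilon)s\rceil$ remaining edges is at most

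$$
\sum_{s\le\delta n}\binom ns\binom m{k_s}\Big(\frac{s\Lambda}{\ell}\Big)^{2k_s}\le\sum_{s\le\delta n}\{C(s/n)^\epsilon\}^s\to0,
$$

provided $\delta$ is small.

By the argument in (2), an optimal partition of $H$ has $Q_\gamma\ge0$ w.h.p. Then $\sum_re_r^2\le1/\gamma$, so for large $\gamma$ each community has at most $\delta n$ non-isolated nodes.

Consider a connected component of a community in the remaining network, with $s$ nodes. If $s\ge1/\epsilon$, it has at most $s-1+2\epsilon s$ edges. Otherwise it has at most $s$ edges, with equality only if it contains a cycle of length less than $1/\epsilon$. There are $O_p(1)$ such cycles. The partition therefore has at most $\operatorname{rk}(H)+3\epsilon n+O_p(1)$ internal edges. Rescaling $\epsilon$ proves the claim. $\square$

**Lemma A.3.** *Under A1, $\max_{\mathbf z}I\{e(\mathbf z,H)\}\le2\log K/\bar d+o_p(1)$.*

*Proof.* Fix a labeling and let $v_r$ be the share of the total weight with label $r$. Given $m$, the ordered label pairs of the edges are independent with law $vv^\top$. Any given empirical distribution $\tilde e$ has probability at most $\exp\{-m\,\mathrm{KL}(\tilde e\,\|\,vv^\top)\}$. Its symmetrization $e$ satisfies

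$$
\mathrm{KL}(\tilde e\,\|\,vv^\top)\ge\mathrm{KL}(e\,\|\,vv^\top)\ge I(e).
$$

Take a union bound over the at most $(m+1)^{K^2}$ empirical distributions and over the labelings of the $(1-p_0)n+o_p(n)$ nodes of positive weight. The claim follows since $m=\mu n/2+o_p(n)$. $\square$

*Free edges.* Call an edge of $H$ *free* if both of its stubs become one-stub pieces. Its ends can then be labeled arbitrarily in $H'$ without affecting any other edge.

For each $\epsilon>0$ there is a $\delta>0$ such that any set of at least $\epsilon n$ edges, chosen as a function of $H$, contains $\delta n$ free edges w.h.p. To see this, choose $\Lambda$ so that nodes with more than $\Lambda$ stubs carry at most $\epsilon n/2$ stubs w.h.p. Every other node splits completely with probability bounded below, because all $\pi_M$ are positive. These events are independent, and Chebyshev's inequality gives the claim.

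*Part 1.* For $\gamma\le\gamma'$, we have $1-q_\gamma\ge(\gamma/\gamma')(1-q_{\gamma'})$. By Lemma A.2, for every $\gamma$ there is therefore a $\delta_0>0$ with $q_\gamma(H)\le1-\delta_0$ w.h.p. Take an optimal labeling of $H$ and give the edge $ij$ the cost

$$
\omega_{ij}=\mathbb 1(z_i\ne z_j)+\tfrac\gamma2(e_{z_i}+e_{z_j})\in[0,1+\gamma].
$$

The average cost is $1-q_\gamma(H)$. Hence a linear number of edges have cost at least $\delta_0/2$, and w.h.p. a set $\mathcal F$ of at least $cn$ of them are free.

In $H'$, make each edge of $\mathcal F$ a community of its own. If this removes a share $a_r\le e_r$ of all stubs from label $r$, then $(e_r-a_r)^2\le e_r^2-e_ra_r$. The new communities add at most $1/m$ to the sum of squares. Thus, w.h.p.,

$$
q_\gamma(H')-q_\gamma(H)\ge\frac1m\sum_{ij\in\mathcal F}\omega_{ij}-\frac\gamma m\ge c.
$$

*Parts 2 and 3.* Suppose that, along a subsequence, $t_n(p)$ and $t_n(p^*)$ have a common limit $t$. Let $e^{(n)}$ be an optimal matrix for $H$. Pass to a further subsequence along which it converges in law, and take $e$ in the support of the limit. Then $\Phi(e)=t$, and Lemma A.3 gives

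$$
I(e)\le2\log K/\bar d.\tag{5}
$$

When $e^{(n)}$ is near $e$, every cell with $e_{rs}>0$ contains at least $\delta n$ free edges, up to an event of vanishing probability. These edges can be moved to any cell. So, for every $e'$ in a fixed neighborhood of $e$ in $\mathcal E_K$, the network $H'$ attains $e^{(n)}+e'-e+O(1/n)$. Every neighborhood of $e$ contains $e^{(n)}$ with probability bounded away from zero, while $\tilde T(H')\to t$ in probability. Therefore $\Phi(e')\le t$, and $e$ is a local maximum of $\Phi$.

The function $Q_\gamma$ is concave. Its only local maximum is the diagonal matrix with entries $1/K$, for which $I=\log K$. This contradicts (5) when $\bar d>2$.

At a local maximum of $I$, differentiating within the support of $e$ gives $e_{rs}=\beta e_re_s$ whenever $e_{rs}>0$, where $\log\beta=I(e)$. Product matrices are not local maxima, so $\beta>1$. Summing over $s$ shows that, for each $r$ with $e_r>0$, the labels $s$ with $e_{rs}=0$ have total mass $1-1/\beta$.

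Choose $r$ with $e_r\ge1/K$, and then $s$ with $e_s>0$ and $e_{rs}=0$. Applying the same identity to $s$ gives $1-1/\beta\ge1/K$. Hence $I(e)\ge\log\{K/(K-1)\}$, which contradicts (5). $\square$

### Theorem 3.3

Apply Lemma A.2 with $\epsilon=\{\rho(p)-\rho(p^*)\}/2$. By Lemma A.1 and (4), $q_\gamma(A^*)=q_\gamma(H)+o_p(1)$. Neither step uses A2. $\square$

### Proposition 3.4

Let $r\ge1/K-O(1/n)$ be the fraction of node pairs that lie within groups. The E2D2 score of a labeling equals $(1-\hat p_{\rm out}/\hat p)/(Kr)$.

Let $\lambda$ be the stated mean degree. The largest component of $A$ has limiting relative size below $1/K$. This size is zero for $\lambda=1$, and is below $1/2$ for $\lambda=4/3<2\log2$. All other components have size $o_p(n)$. Packing the components into $K$ nearly equal groups gives a score of $1-o_p(1)$.

For the bootstrap, $g_{p^*}(x)=\exp\{\lambda(e^{x-1}-1)\}$. The giant component has limiting relative size $1-g_{p^*}(\xi)$, where $\xi$ is the smallest root of $x=e^{x-1}g_{p^*}(x)$.

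- For $\lambda=4/3$ and $x=1/4$, we have $g_{p^*}(x)<0.495$ and $e^{x-1}g_{p^*}(x)<x$.
- For $\lambda=1$ and $x=2/5$, we have $g_{p^*}(x)<0.637$ and $e^{x-1}g_{p^*}(x)<x$.

In both cases $\xi<x$, so the relative size of the giant exceeds $1/K$.

The giant is also stable. For every $\epsilon>0$ there is a $\delta>0$ such that, w.h.p., deleting any $\delta n$ edges shrinks the largest component by at most $\epsilon n$ nodes (Bollobás et al., 2007, Theorem 3.9). This applies to the CL model with independent $\mathsf{Poisson}(\lambda)$ weights, restricted to the nodes of positive weight. It transfers to $A^*$ because both networks are $p^*$-typical.

A score of at least $1-\delta$ would force $O(\delta n)$ between-group edges and groups of size at most $\{1/K+O(\sqrt\delta)\}n$. For small $\delta$, this contradicts stability. $\square$

### Theorem 3.5

For a network with degree vector $\mathbf k$, put $\bar A=A-\mathbf k\mathbf k^\top/(2m)$ and $\|\bar A\|_\square=\max_{x,y\in\{\pm1\}^n}x^\top\bar Ay$. For a labeling $\mathbf z$, let

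$$
\phi_r(i)=\sum_j\bar A_{ij}\mathbb 1(z_j=r).
$$

This is the number of stubs of $i$ whose partner has label $r$, minus $k_ie_r$. Give the labels independent uniform signs, and let $x_j$ be the sign of $z_j$. Then $\phi_{z_i}(i)=\mathsf E\{x_i(\bar Ax)_i\}$. Consequently,

$$
\sum_i|\phi_r(i)|\le\|\bar A\|_\square,\qquad\sum_i|\phi_{z_i}(i)|\le\|\bar A\|_\square,\qquad2m\,q(A)\le\|\bar A\|_\square.\tag{6}
$$

**Lemma A.4.** *Consider the Poisson CL model or $G(\boldsymbol\theta)$, with $n_+$ positive weights.*

1. *$\mathsf E(\|\bar A\|_\square\mid m)\le C\sqrt{n_+m}$, and $\|\bar A\|_\square\le C\sqrt{nm}$ w.h.p.*
2. *Let $d\to\infty$ with $d\le n$, $\ell\sim nd$ and $\sum_i\theta_i^2=O(nd^2)$. Suppose there are $cn$ disjoint pairs of nodes, the two nodes of each pair having the same weight, which is at least $cd$. Then $q\ge c'/\sqrt d$ w.h.p., for a constant $c'>0$.*

*Proof.* (1) Given $m$, the quantities $x^\top Ay/2m$, $\mathbf k^\top x/2m$ and $\mathbf k^\top y/2m$ are averages of $m$ independent variables in $[-1,1]$. The mean of the first is the product of the other two means. Apply Hoeffding's inequality and a union bound over $4^{n_+}$ pairs $(x,y)$.

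(2) By (P3), it suffices to treat the Poisson model. Let $U$ consist of half of the pairs, and give opposite signs $x_i$ to the two members of each pair. For $j\notin U$, let $x_j$ be the sign of $Y_j=\sum_{i\in U}A_{ji}x_i$, breaking ties at random. The $Y_j$ are independent and symmetric, so these signs are independent and uniform.

For a linear number of $j$, the variable $Y_j$ is a difference of Poisson variables with means at least $cd$. Hence $\sum_j|Y_j|\ge cn\sqrt d$ w.h.p. Edges inside $U$ or inside its complement are independent of $x$. Their contribution to $x^\top Ax$ has nonnegative conditional mean and variance $O(\ell)$. Thus $x^\top Ax\ge cn\sqrt d$ w.h.p.

On the other hand, $|\mathbf k^\top x|\le|\boldsymbol\theta^\top x|+\|\mathbf k-\boldsymbol\theta\|_1=O_p(n\sqrt d)$. So $(\mathbf k^\top x)^2/2m=O_p(n)$. The modularity of this bipartition is $x^\top\bar Ax/4m$, and the claim follows. $\square$

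Since $n^{-1/2}=o(d^{-3/2})$, Lemma A.1 and (4) reduce the theorem to showing that $q(H')-q(H)\ge cd^{-3/2}$ w.h.p. The weights of $H$ are integers, and a linear number of them lie in an interval $[cd,Cd]$. Hence Lemma A.4 applies to $H$, conditionally on its weights.

*Step 1: many nodes are split.* Two integrations by parts give $b_L=d^{-3}\mathsf Ew''(\Gamma_{L+2}/d)$ for $L\ge2$. The boundary terms vanish because a convex density satisfies $w(x)\le1/x$ and $|w'(x)|\le4/x^2$.

Choose $0<a<b$ such that $w''>0$ on a neighborhood of $[a,b]$. Let $M\in[ad,bd]$ and $L\in[M-\sqrt M,M]$. Then $b_L\ge cd^{-3}$. Keeping only the terms $i\in[M-3\sqrt M,M-2\sqrt M]$ in (2), Stirling's formula gives $R(M,L)\ge cM^{5/2}$. By (1), $\kappa_M\ge cd^{-3}$. Since $p_1\ge p_2\ge\cdots$, we also have $p_M\le1/M$. Therefore

$$
\pi_M\ge c/d\qquad\text{for }M\in[ad,bd].\tag{7}
$$

As $w>0$ on $[a,b]$, a linear number of nodes of $H$ have degree in this range w.h.p.

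*Step 2: an optimal partition has a macroscopic community.* For a labeling, let $v_r$ be the share of the total weight with label $r$, and put $s=\sum_rv_r^2$. Define

$$
h(i,j)=\mathbb 1(z_i=z_j)-v_{z_i}-v_{z_j}+s.
$$

Then $Q_1=m^{-1}\sum_{\text{edges}}h-\sum_r(e_r-v_r)^2$. For a random edge, $h$ is the doubly centered version of $\mathbb 1(z_i=z_j)$. It has mean zero and variance at most $s(1-s)$. By Bernstein's inequality and a union bound, w.h.p. all labelings with $J$ labels satisfy

$$
Q_1\le C\sqrt{s(1-s)\log J/d}+C\log J/d,\tag{8}
$$

where $C$ does not depend on $J$.

Suppose that an optimal partition has no $v_r\in[\epsilon,1-\epsilon]$. As in Dinh and Thai (2011), assign its communities independently and uniformly to $J=\lceil1/\epsilon\rceil$ labels. The expected modularity of the result is $(1-1/J)q(H)$. Its value $s'$ of $s$ satisfies $\mathsf Es'\le2\epsilon$ if all $v_r<\epsilon$, and $1-s'\le2\epsilon$ otherwise. So (8) and Jensen's inequality give

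$$
q(H)\le C\sqrt{\epsilon\log J/d}+C\log J/d.
$$

For a small fixed $\epsilon$, this contradicts Lemma A.4(2). Moreover, $\sum_r|e_r-v_r|=O_p(d^{-1/2})$ uniformly over labelings. Hence, w.h.p., an optimal labeling $\mathbf z$ has a label, say 1, with $e_1\in[\epsilon/2,1-\epsilon/2]$.

*Step 3: each split gains order $\sqrt d$.* Call node $i$ *good* if its degree lies in $[ad,bd]$, it has no leftover stub, and

$$
|\phi_1(i)|+|\phi_{z_i}(i)|\le C_1\sqrt d.
$$

By (6), Lemma A.4(1) and Markov's inequality, there are at least $cn$ good nodes w.h.p. when $C_1$ is large.

For a good node with label $r$, set $r'=1$ if $r\ne1$. If $r=1$, let $r'$ be a new label, with $e_{r'}=0$. Give each of the node's stubs $\sigma$ the value

$$
y_\sigma=\{\mathbb 1(\text{partner has label }r')-e_{r'}\}-\{\mathbb 1(\text{partner has label }r)-e_r\}.
$$

These values are bounded, and their sum is at most $C_1\sqrt d$ in absolute value. The value of a stub whose partner has label 1 differs by at least one from that of any stub whose partner does not. Each of these two classes contains a fraction at least $\epsilon/4$ of the stubs. So the empirical variance of the values is bounded below.

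With probability bounded below, the first part of a split contains between one third and two thirds of the stubs. For such sizes, the sum of its values has mean $O(\sqrt d)$ and standard deviation of order $\sqrt d$. It is asymptotically normal by the central limit theorem for sampling without replacement (Hájek, 1960). The sum therefore exceeds $\sqrt d$ with probability at least $c$.

By (7), we may mark the good nodes independently with probability exactly $c/d$, in such a way that every marked node is split. For each marked node, move its first part to label $r'$ if that part has sum at least $\sqrt d$. All later pieces inherit their labels. Let $S$ be the set of moved stubs. Since $n/d\to\infty$, w.h.p.

$$
\sum_{\sigma\in S}y_\sigma\ge cn/\sqrt d.
$$

Expanding the modularity of the new labeling gives

$$
m\{q(H')-q(H)\}\ge\sum_{\sigma\in S}y_\sigma-C\,\#\{\text{edges with both stubs in }S\}-\frac{|S|^2}{2m}.
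$$

Here $|S|=O_p(n)$. The network $H$ has $O_p(d)$ loops, so the number of edges with both ends marked is $O_p(m/d^2+1)$. Both error terms are thus $O_p(n/d)$. Dividing by $m\sim nd/2$ completes the proof. $\square$

### Theorem 3.6

We iterate the bootstrap. The edges eventually concentrate on few nodes and the statistic becomes small, so it must drop at some step.

*Part 1.* Let $p^{(0)}=\mathsf{Poisson}(d)$ and $p^{(j+1)}=(p^{(j)})^*$. Each $p^{(j)}$ is the degree law of a CL null that satisfies A1 and has mean degree $d$. Let $\Phi_0=\Phi(vv^\top)$ be the maximum of $\Phi$ over product matrices, where $vv^\top$ is not a local maximum on $\mathcal E_K$.

Label the nodes of an Erdős–Rényi network with mean degree $d$ independently with law $v$. This gives $e=vv^\top+o_p(1)$, with a linear number of isolated edges in every cell with $v_rv_s>0$. By relabeling these edges we approach any matrix near $vv^\top$. Hence $\liminf t_n(p^{(0)})\ge\Phi_0+2\delta$ for some $\delta>0$.

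A critical Poisson branching process dies out, so $p_0^{(j)}\to1$. By Lemma A.3 and Pinsker's inequality, $\limsup t_n(p^{(J)})\le\Phi_0+\delta$ for some fixed $J$. For each large $n$, some $j<J$ therefore satisfies $t_n(p^{(j)})-t_n(p^{(j+1)})\ge\delta/(2J)$. Use the corresponding null. Since there are only finitely many choices of $j$, (4) gives the result.

*Part 2.* Put $F(A)=m\,q(A)\ge0$, with $F=0$ for an empty network. Let $A_0$ have all weights equal to $d$, and let $A_{k+1}$ be a bootstrap network generated from $A_k$. The edge count $m_k$ has mean $nd/2$ and variance $(k+1)nd/2$. By Lemma A.4(2), $\mathsf EF(A_0)\ge cn\sqrt d$.

In the Poisson model, the degree $D$ of a node of weight $\theta$ satisfies $\mathsf Ex^D\ge e^{\theta(x-1)}$ for $x\in[0,1]$. Iterating this bound, a node is isolated in $A_k$ with probability at least $e^{-d\tau_k}$, where $\tau_0=1$ and $\tau_{k+1}=1-e^{-\tau_k}$. Since $1/\tau_{k+1}\ge1/\tau_k+1/2$, the expected number of non-isolated nodes is at most $2nd/k$.

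Take $k_0=\lceil\Lambda d\rceil$. By (6), Lemma A.4(1) and the Cauchy–Schwarz inequality,

$$
\mathsf EF(A_{k_0+1})\le Cn\sqrt{d/\Lambda}.
$$

For a large fixed $\Lambda$, some $k\le k_0$ thus satisfies $\mathsf E\{F(A_k)-F(A_{k+1})\}\ge cn/\sqrt d$.

Let $\boldsymbol\theta$ be the weights that generate $A_k$, and put $\operatorname{gap}(\boldsymbol\theta)=\mathsf E\{F(A_k)-F(A_{k+1})\mid\boldsymbol\theta\}$. By (6) and Lemma A.4(1), $\operatorname{gap}(\boldsymbol\theta)\le C\sqrt{n\ell}$.

Set $\eta=(d/\sqrt n)^{1/2}\to0$. By Chebyshev's inequality, the event $|\ell/(nd)-1|>\eta$ has probability at most $C/(n\eta^2)$. By the Cauchy–Schwarz inequality, it contributes at most $C\sqrt{nd}/\eta=o(n/\sqrt d)$ to the expected gap. So some deterministic $\boldsymbol\theta$ has $\ell\sim nd$ and $\operatorname{gap}(\boldsymbol\theta)\ge cn/\sqrt d$.

Fix this vector and let $A\sim\mathrm{CL}(\boldsymbol\theta)$. Adding an edge changes $F$ by $O(1)$. The Efron–Stein inequality for the independent Poisson edge counts gives $\mathsf{Var}\,F(A)=O(\ell)$ and $\mathsf{Var}\{F(A^*)\mid A\}=O(m)$. Adding an edge to $A$ changes the bootstrap edge means by $O(1)$ in total, so the same inequality gives $\mathsf{Var}\,\mathsf E\{F(A^*)\mid A\}=O(\ell)$. Hence

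$$
F(A)-F(A^*)\ge cn/\sqrt d-O_p(\sqrt{nd}).
$$

The edge counts of $A$ and $A^*$ are both $\ell/2+O_p(\sqrt{nd})$, and $0\le q\le1$. Since $\sqrt{nd}=o(n/\sqrt d)$, we conclude that $q(A)-q(A^*)\ge cd^{-3/2}$ w.h.p. $\square$
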